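# Delayed entry identifies counterfactual survival functionals in the presence of an unmeasured discrete confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal analyses of left-truncated right-censored data assume that recorded covariates account for confounding, for dependence between entry and event times, and for dependence between dropout and event times. We show that all three may instead be driven by an unrecorded covariate with any finite number of levels. No proxy, instrument, copula or hazard model is required. We assume that the entry time, the event time and the time from entry to dropout are independent within levels, and that the levels differ in an explicit sense that holds for generic distributions. The observed data then determine the number of levels and the joint distribution of the three times in the target population, including the part hidden by truncation and censoring. We obtain sharp bounds on counterfactual survival functionals, and point identification once levels can be matched across exposure groups. The corresponding statement is false without truncation. We also construct a cross-fitted estimator that is root-$n$ consistent and efficient when the conditional density of the observed data is learned at rate $o_P(n^{-1/4})$. The main tool is a uniqueness theorem for three-way decompositions that are observed only along a plane.

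## 1 Introduction

A prevalent cohort recruits individuals some time after an initiating event, such as disease onset, and follows them until a terminating event or dropout. A causal analysis of such a cohort faces three sources of bias. The exposure is not randomized. Only those who survive until recruitment are sampled, and the time of recruitment may be related to prognosis. Those who drop out may differ from those who remain. A single characteristic, such as disease subtype, can be responsible for all three.

When the responsible covariates are recorded, Morenz, Wolock and Carone (2024) provide debiased machine learning estimators of counterfactual survival functionals, and Wang, Ying and Xu (2024a,b) provide doubly robust ones. When they are not recorded, identification fails without further structure (Tsiatis, 1975; Vakulenko-Lagun et al., 2019). Available remedies mostly treat one source of bias at a time. They use proxy variables (Miao, Geng and Tchetgen Tchetgen, 2018; Ying, 2024), structured covariate effects (Heckman and Honoré, 1989), or copula models (Chaieb, Rivest and Abdous, 2006; Tedesco, 2026).

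We show that delayed entry can itself supply the missing information. Our starting point is a closing remark of Morenz et al. (2024). They observe that truncation can restore the right tail of the survival distribution when censoring acts on time since entry, independently of the entry time. That design yields much more. It has three clocks: onset to entry, onset to event, and entry to dropout. Each carries information about an unrecorded covariate. We prove that the three clocks determine the latent structure, although they are never observed together. We then prove that this determination is Lipschitz stable, so that efficient root-$n$ inference is possible.

Two lines of work are closest to ours. Wang, Ying and Xu (2025) allow unmeasured dependence between entry and event times. They need two types of proxies, take residual censoring to be independent of the event time, entry time and covariates, and do not consider an exposure. Separately, three conditionally independent and fully observed variables are known to identify a finite mixture (Kruskal, 1977; Leurgans, Ross and Abel, 1993; Hall and Zhou, 2003; Allman, Matias and Rhodes, 2009). Zhou et al. (2024) use this fact to remove unmeasured confounding with three parallel outcomes. These results start from a three-dimensional joint distribution. Truncation and censoring reveal only its values and first derivatives along one plane. Recovering the whole distribution from that plane is the main mathematical step here.

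Section 2 gives the identification results. Section 3 establishes stability and linearizes the target parameter. Sections 4 and 5 present the estimator and its large-sample behavior. Section 6 works through examples, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Statistical setup and identification

### 2.1 Notation and examples

Let $X:=(T,D,W,A,Z,U)\sim P_{X,0}$ describe a member of the target population. Here $T$ is the event time, $W$ the entry time, $D>0$ the time from entry to censoring, $A\in\{0,1\}$ the exposure and $Z\in\mathbb R^p$ the recorded covariates. The class $U\in\{1,\dots,r\}$ is not recorded. An individual is sampled only if $T\ge W$, and for the others $D$ is a notational convention. With $C:=W+D$, $Y:=\min(T,C)$ and $\Delta:=I(T\le C)$, we observe $n$ independent copies of $O:=(Y,\Delta,W,A,Z)\sim P_0$.

For a fixed exposure level $a_0$ and a known kernel $\varphi$, the estimand is
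$$\upsilon_0:=E_{X,0}\big[E_{X,0}\{\varphi(T,Z)\mid A=a_0,Z,U\}\big].$$
If $T=T(A)$ and $T(a_0)$ is independent of $A$ given $(Z,U)$, then $\upsilon_0$ is the counterfactual mean of $\varphi(T(a_0),Z)$. We will return to three examples:

1. a marginal survival probability when both entry and dropout are informative;
2. the same probability under length-biased sampling;
3. a counterfactual survival probability when unrecorded disease severity affects exposure, entry, survival and dropout.

### 2.2 Identification

Fix constants satisfying $0\le\tau_0<\min(\tau_W,\tau_D)$ and $\max(\tau_W,\tau_D)<\tau_1\le\tau_W+\tau_D$. The follow-up window $\tau_D$ may be short.

Given $(A,Z,U)=(a,z,k)$, let $g_{ak}$ be the density of $W$. Let $S_{ak}(t)$ and $Q_{ak}(d)$ be the probabilities that $T\ge t$ and that $D\ge d$, and put $f_{ak}:=-S_{ak}'$ and $q_{ak}:=-Q_{ak}'$. We suppress dependence on $z$. All conditions are imposed for every $a,k$ and almost every $z$.

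**(A1)** The following support conditions hold:

- (i) $W\in(0,\tau_W)$, and $g_{ak}$ is positive and continuous there;
- (ii) $S_{ak}(\tau_0)=1$, and $S_{ak}$ and $Q_{ak}$ are positive and continuous on $[\tau_0,\tau_1]$ and $[0,\tau_D]$, respectively, and continuously differentiable in the interior;
- (iii) $\varphi$ is bounded, and $t\mapsto\varphi(t,z)$ is constant for $t\ge\tau_1$.

**(A2)** $P_{X,0}(A=a,U=k\mid Z=z)>0$.

**(B1)** $W$, $T$ and $D$ are mutually independent given $(A,Z,U)$.

Condition (B1) is the pair of independence conditions of Morenz et al. (2024) with $(Z,U)$ in place of $Z$, together with conditional independence of $D$ and $W$. Define
$$e_{ak}(w):=\frac{P_{X,0}(A=a,U=k\mid Z=z)}{P_{X,0}(T\ge W\mid Z=z)}\,g_{ak}(w),\qquad \Phi_a(w,d,t):=\sum_{k=1}^r e_{ak}(w)Q_{ak}(d)S_{ak}(t).$$
Up to normalization, $\Phi_a$ is the joint distribution of the three clocks. Let
$$\Omega:=\{(w,d):0<w<\tau_W,\ 0<d<\tau_D,\ \tau_0<w+d<\tau_1\}.$$
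For $(w,d)\in\Omega$, condition (B1) gives
$$\begin{aligned}
P_0(A=a,\,W\in dw,\,Y-W\ge d\mid Z=z)&=\Phi_a(w,d,w+d)\,dw,\\
P_0(A=a,\,W\in dw,\,Y-W\in dd,\,\Delta=1\mid Z=z)&=-\partial_t\Phi_a(w,d,w+d)\,dw\,dd.
\end{aligned}\tag{1}$$
Thus the data reveal $\Phi_a$ to first order along the plane $t=w+d$.

Write $\theta_{ak}:=(e_{ak},f_{ak},q_{ak})$, $\theta:=(\theta_{ak})_{a,k}$ and $m_{ak}:=\int e_{ak}$, and let $\theta_0(z)$ be the true value of $\theta$ at $z$. Define
$$\gamma(\theta):=\sum_{a,k}m_{ak},\qquad \chi_z(\theta):=\sum_k(m_{0k}+m_{1k})\mu_k,$$
$$\mu_k:=\varphi(\tau_1,z)+\int_{\tau_0}^{\tau_1}\{\varphi(t,z)-\varphi(\tau_1,z)\}f_{a_0k}(t)\,dt.$$
Since $\gamma(\theta_0(z))=1/P_{X,0}(T\ge W\mid Z=z)$, the target distribution of $Z$ is its observable distribution $H_0$ reweighted by $\gamma(\theta_0(z))$. Hence
$$\upsilon_0=\frac{E_0\{\chi_Z(\theta_0(Z))\}}{E_0\{\gamma(\theta_0(Z))\}}.\tag{2}$$

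With complete data, the usual requirement on the classes is linear independence. We need a strengthening of it. Call a function of two variables *separable* if it is a finite sum of products $\alpha(u)\beta(s)$ of continuous functions.

**Definition.** Positive continuous functions $h_1,\dots,h_r$ on an open interval $I$ are *strongly independent* if the following holds on every open rectangle $B_1\times B_2$ with $B_1+B_2\subseteq I$: the only separable functions $v_1,\dots,v_r$ satisfying $\sum_k v_k(u,s)h_k(u+s)\equiv0$ are $v_1\equiv\dots\equiv v_r\equiv0$.

The property is preserved under translation and reflection of the argument, and under multiplication of each $h_k$ by its own function $c_ke^{\kappa_kx}$ with $c_k>0$. It implies linear independence. It fails for two survival functions whose hazards differ by a constant. In several standard families, that is the only obstruction.

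**Proposition 1.** *Let $h_1,\dots,h_r$ be positive and continuous on $I\subseteq(0,\infty)$.*

*(a) Suppose that each $h_k$ extends to a positive analytic function on $(0,\infty)$ with $\log h_k(x)=P_k(x)+O(\log x)$ as $x\to\infty$, where $P_k$ is a finite linear combination of functions $x^\varrho$ and $e^{\beta x}$ with $\varrho,\beta>0$. If no difference $P_k-P_l$, $k\ne l$, is a scalar multiple of $x$, then $h_1,\dots,h_r$ are strongly independent.*

*(b) If $(h_1,\dots,h_r)$ is random, and its values at every finite set of distinct points have a joint Lebesgue density, then it is almost surely strongly independent.*

By (a), Weibull, Gompertz and Makeham survival functions are strongly independent if and only if no two of their hazards differ by a constant. Part (b) shows that the property is generic and does not require analyticity. Our remaining conditions are as follows.

**(B2)** At least two of the three families $(g_{ak})_k$, $(S_{ak})_k$, $(Q_{ak})_k$ are strongly independent, on $(0,\tau_W)$, $(\tau_0,\tau_1)$, $(0,\tau_D)$, respectively.

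**(B3)** The members of the remaining family are pairwise distinct on their interval.

**(B4)** For a known function $\omega$, the identity is the unique permutation $\sigma$ minimizing $\sum_k\omega(\theta_{0k},\theta_{1\sigma(k)})$.

Conditions (B2)–(B3) are the classical complete-data conditions of Leurgans et al. (1993), with strong independence in place of linear independence.

Condition (B4) matches classes across exposure groups. It holds with $\omega=\sup|Q_{0k}-Q_{1l}|$ if dropout distributions differ across classes but not across exposure levels within a class. An analogous choice works for entry distributions. It also holds if a chosen summary, such as $S_{ak}(\tau_1)$, puts the classes in the same strict order in both groups; then $\omega$ is the squared difference of summaries. Zhou et al. (2024) use a condition of this last kind.

**Theorem 1.** *Let $P_{X,0}$ satisfy (A1)–(A2) and (B1)–(B2). Let $P'_X$ satisfy (A1)–(A2) and (B1) with $r'$ classes, and induce the same $P_0$. Suppose that either $r'\le r$ or $P_X'$ also satisfies (B2).*

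*(i) Then $r'=r$, and $(A,Z,W,\min(T,\tau_1),\min(D,\tau_D))$ has the same distribution under $P_{X,0}$ and $P'_X$.*

*(ii) If $P_{X,0}$ also satisfies (B3), the two laws have the same $\theta_{ak}$, up to a relabeling of classes within each stratum $(a,z)$. The values of the estimand over all such $P_X'$ are exactly those obtained from (2) by applying a measurable, $z$-dependent permutation to $(m_{1-a_0,k})_k$. The sharp upper and lower bounds result from sorting these masses in the same order as $(\mu_k)_k$ and in the opposite order.*

*(iii) If, in addition, both laws satisfy (B4) with the same $\omega$, they have the same estimand $\upsilon_0$.*

When $r'\le r$, the competing law need not be generic, and its class-specific distributions need not belong to any parametric family. Part (i) also shows that hidden classes are detectable, since no model with fewer classes fits the data. The next result shows that three main ingredients cannot simply be removed.

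**Proposition 2.** *In each of the following settings, with $A$ and $Z$ degenerate, there are two laws with two classes that induce the same $P_0$ but have different marginal survival functions.*

*(a) There is no truncation, that is, $W\equiv0$, and both laws have strongly independent event and dropout families.*

*(b) $D$ may depend on $W$ given $U$, and both laws have strongly independent entry and event families.*

*(c) Conditions (A1)–(A2) and (B1) hold, and all three families are linearly independent under both laws.*

By (a), a prevalent cohort can identify quantities that an incident cohort cannot.

## 3 Study of the target parameter

We now take $r$ as known and assume that $\tau_0>0$ and $\tau_1<\tau_W+\tau_D$. The first inequality ensures that some individuals enter before events begin. Conditions of this kind are standard even when $r=1$ (Wang et al., 2024b, Assumption 5).

We stop follow-up at time $\ell(W):=\min(\tau_D,\tau_1-W)$ after entry. Given $Z=z$, the resulting data have density $p_{\theta_0(z)}$, where $p_\theta$ has three parts in each group $a$:
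$$\begin{aligned}
\text{event at }(w,d)\in\overline\Omega:&\quad \textstyle\sum_k e_{ak}(w)f_{ak}(w+d)Q_{ak}(d),\\
\text{dropout at }(w,d),\ d\le\ell(w):&\quad \textstyle\sum_k e_{ak}(w)S_{ak}(w+d)q_{ak}(d),\\
\text{neither, with entry at }w:&\quad \textstyle\sum_k e_{ak}(w)S_{ak}(w+\ell(w))Q_{ak}(\ell(w)).
\end{aligned}$$
The dominating measure $\nu$ is Lebesgue measure on each part. We regard $\theta$ as an element of
$$\mathcal H:=\big(L_2[0,\tau_W]\times L_2[\tau_0,\tau_1]\times L_2[0,\tau_D]\big)^{2r},$$
with $S_{ak}(t)=1-\int_{\tau_0}^{\max(t,\tau_0)}f_{ak}$ and $Q_{ak}(d)=1-\int_0^dq_{ak}$. Unmarked norms are those of $\mathcal H$ or $L_2(\nu)$.

The $L_2$ norm of $e(w)f(w+d)$ is at most $\|e\|_2\|f\|_2$, and likewise for $e(w)q(d)$. Integration maps $L_2$ boundedly into $L_\infty$. Therefore $\theta\mapsto p_\theta$ is a continuous cubic polynomial from $\mathcal H$ to $L_2(\nu)$. We denote its derivative by $Dp_\theta$.

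Call $\theta$ *admissible* if all the functions $e,f,q,S,Q$ are continuous and positive on their closed intervals. We do not require $p_\theta$ to integrate to one. Write $\theta^\sigma$ for the result of applying the same relabeling $\sigma$ in both groups. Assume that $\omega$ is continuous in the supremum norm.

Let $\Theta$ be a set of admissible parameters that is compact in the supremum norm and invariant under $\theta\mapsto\theta^\sigma$. We require that, throughout $\Theta$, the identity minimize the criterion in (B4), possibly with ties. For example, $\Theta$ may consist of all parameters with this last property for which $e,f,q,S,Q$ take values in $[1/L,L]$ and are $L$-Lipschitz.

Call $\theta\in\Theta$ *stable* if $Dp_\theta$ is bounded below and the only $\theta'\in\Theta$ with $p_{\theta'}=p_\theta$ are the $\theta^\sigma$. Stability follows from one further condition.

**(B5)** In each group, the $r$ functions $e_{ak}(w)Q_{ak}(d)S_{ak}(w+d)$ are linearly independent on every section of $\overline\Omega$ along which $w$, $d$ or $w+d$ is constant.

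All these sections have positive length, because $\overline\Omega$ is a hexagon. Conditions (B2), (B3) and (B5) hold simultaneously on a dense set of admissible parameters; see Part B of the Appendix.

Following the information-operator construction (van der Vaart, 1991), define $\mathcal I_\theta:=Dp_\theta^*\,p_\theta^{-1}Dp_\theta$. For $F\in\{\gamma,\chi_z\}$ and a threshold $\lambda>0$, let
$$u_{\theta,F}:=\frac{1}{p_\theta}\,Dp_\theta\,\{\max(\mathcal I_\theta,\lambda)\}^{-1}\nabla F(\theta).\tag{3}$$
The maximum is applied to the spectrum, and $\nabla F$ is the gradient in $\mathcal H$. The function $u_{\theta,F}$ is unchanged when $\theta$ is replaced by $\theta^\sigma$.

**Theorem 2.** *(i) Every $\theta\in\Theta$ satisfying (B2)–(B5) is stable.*

*(ii) The stable parameters form an open subset of $\Theta$. For each compact set $\mathcal K$ of stable parameters, there is a constant $c_1$ such that, for all $\theta_*\in\mathcal K$ and $\theta\in\Theta$,*
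$$\min_\sigma\|\theta^\sigma-\theta_*\|\le c_1\|p_\theta-p_{\theta_*}\|.\tag{4}$$

*(iii) For each such $\mathcal K$, there are $c_2,\lambda_0>0$ with the following properties. We have $\mathcal I_{\theta_*}\ge2\lambda_0$ on $\mathcal K$. For all $\lambda\le\lambda_0$, $\theta_*\in\mathcal K$, $\theta\in\Theta$, $z$ and $F\in\{\gamma,\chi_z\}$,*
$$\Big|\int u_{\theta,F}\,p_{\theta_*}\,d\nu-F(\theta_*)\Big|\le\frac{c_2}{\lambda}\,\|p_\theta-p_{\theta_*}\|^2.\tag{5}$$

By (4), the latent distributions can be learned at the same rate as the observed density. By (5), the remainder is quadratic in the error of an observable quantity. Openness shows that these conclusions survive small perturbations that destroy strong independence.

## 4 Proposed estimation procedure

We use cross-fitting (Chernozhukov et al., 2018). Split the sample into a fixed number of folds $\mathcal V_1,\dots,\mathcal V_J$, with $J\ge2$, of roughly equal size. For each fold $j$, proceed as follows.

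1. Using the other folds, estimate the conditional density of the data given $Z=z$ by any method. Call the estimate $p_{j,n}(\cdot\mid z)$. This step does not involve latent classes.
2. For each $z$, choose measurably a minimizer $\theta_{j,n}(z)$ of $\|p_\theta-p_{j,n}(\cdot\mid z)\|$ over $\theta\in\Theta$.
3. For $i\in\mathcal V_j$, evaluate (3) at $O_i$ with $\theta=\theta_{j,n}(Z_i)$. Call the results $\widehat\chi_i$ for $F=\chi_{Z_i}$ and $\widehat\gamma_i$ for $F=\gamma$.

The estimator is
$$\psi_n:=\frac{\sum_{i=1}^n\widehat\chi_i}{\sum_{i=1}^n\widehat\gamma_i}.$$
It has the same ratio form as the estimating-equation estimator of Morenz et al. (2024).

## 5 Large-sample inferential results

We use two conditions.

**(C1)** $\theta_0(Z)$ lies almost surely in a compact set $\mathcal K$ of stable parameters.

**(C2)** $\varepsilon_n^2:=\max_j\int\|p_{j,n}(\cdot\mid z)-p_{\theta_0(z)}\|^2\,H_0(dz)=o_P(n^{-1/2})$.

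**Theorem 3.** *Suppose that (A1), (B1) and (C1)–(C2) hold, and fix $\lambda\in(0,\lambda_0]$. Then*
$$\psi_n=\upsilon_0+\frac1n\sum_{i=1}^n\phi_0(O_i)+o_P(n^{-1/2}),\qquad \phi_0(O):=\frac{u_{\theta_0(Z),\chi_Z}(O)-\upsilon_0\,u_{\theta_0(Z),\gamma}(O)}{E_0\{\gamma(\theta_0(Z))\}}.$$
*The function $\phi_0$ has mean zero and finite variance, and this variance is consistently estimated by*
$$\sigma_n^2:=\frac{n\sum_i(\widehat\chi_i-\psi_n\widehat\gamma_i)^2}{(\sum_i\widehat\gamma_i)^2}.$$
*Moreover, $\phi_0$ is the efficient influence function for the data of Section 3, in the $r$-class model with arbitrary $H_0$ and arbitrary admissible $\theta(z)$.*

Wald intervals based on $\sigma_n$ are therefore asymptotically valid whenever the variance is positive. Knowledge of $\lambda_0$ can be avoided: the proof also covers $\lambda=1/\log n$, provided $\varepsilon_n^2\log n=o_P(n^{-1/2})$.

## 6 Revisiting motivating examples

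The distributional forms below serve only to verify the conditions. The analyst need not know them.

### Example 1: marginal survival probability

Let $A$ be degenerate, and omit its index. Suppose that the classes have distinct Weibull event distributions, at most one of them exponential, and truncated normal entry distributions with distinct variance parameters. Proposition 1(a) gives (B2). Theorem 1(i) then identifies $P_{X,0}(T\ge t)$ for all $t\le\tau_1$. The class-specific dropout distributions are arbitrary, subject to (A1).

### Example 2: length-biased sampling

Suppose that entry is uniform on $(0,\tau_W)$ in every class. Suppose also that the event and dropout families each consist of distinct Weibull distributions, at most one of them exponential. For $r\ge2$, (B3) fails, but (B2) holds. The joint distribution of $T$ and $D$ is therefore identified up to $(\tau_1,\tau_D)$, together with the marginal survival function.

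### Example 3: counterfactual survival probability

Let $Z$ take finitely many values, and let the propensity $P_{X,0}(A=1\mid Z,U)\in(0,1)$ be arbitrary. In each stratum, suppose that:

- the event hazards on $[\tau_0,\tau_1]$ are $c_{ak}e^{\beta t}$, with $\beta>0$ and $0<c_{a1}<\dots<c_{ar}$;
- the entry densities are proportional to $\exp(-b_{ak}w^2)$, with $b_{a1},\dots,b_{ar}$ distinct;
- the dropout hazards are positive constants, distinct across classes.

Conditions (B2)–(B3) hold, and (B4) holds by ordering the values $S_{ak}(\tau_1)$. To check (B5), consider the log-ratio of two class contributions along a section. It contains a nonzero exponential term if $w$ or $d$ is fixed, and a nonzero quadratic term if $w+d$ is fixed. The analytic continuations of the contributions are thus strictly ordered in growth, and so are linearly independent.

Hence (C1) holds for any $\Theta$ containing the true values. The observed density is smooth on each of finitely many known polygons and intervals, so a piecewise polynomial series estimator attains (C2). Theorem 3 gives efficient inference on the probability that $T(a_0)\ge t$, for any $t\le\tau_1$.

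## 7 Concluding remarks

In a prevalent cohort, entry and dropout times can do the work usually assigned to proxy variables. Under (B1), a discrete unrecorded covariate can be adjusted for in the exposure, truncation and censoring mechanisms at once, without losing the root-$n$ rate.

The assumptions remain substantive. The covariate must have finitely many levels, and point identification of a causal effect requires it to affect all three clocks. A confounder that affects only exposure and survival is not covered. Proposition 2(b) shows that the conditional independence of $D$ and $W$ cannot be dropped, so our model does not contain that of Morenz et al. (2024).

The constants in Theorem 2 are not explicit and may be large when classes are similar or follow-up is short. The projection in Section 4 is nonconvex. We have not studied its computation or the finite-sample performance of the estimator, and we claim no robustness to inconsistent density estimation.

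# Appendix

## Part A: proofs of theorems

We begin with two lemmas, whose notation is local to them. Let $I_1,I_2,I_3$ be open intervals and let $\mathcal D:=\{(x,y)\in I_1\times I_2:x+y\in I_3\}$. Assume that $x$, $y$ and $x+y$ map $\mathcal D$ onto $I_1$, $I_2$ and $I_3$.

For a function $K$ on $I_2\times I_3$, let $K^x$ be the function $y\mapsto K(y,x+y)$ on $J_x:=\{y:(x,y)\in\mathcal D\}$. The symbol $\mathcal X$ denotes a dense open subset of $I_1$, and $\mathcal D_{\mathcal X}:=\{(x,y)\in\mathcal D:x\in\mathcal X\}$.

Throughout, $a_k,b_k,c_k$, $k\le r$, are positive continuous functions on $I_1,I_2,I_3$, and the families $(a_k)$ and $(c_k)$ are strongly independent.

**Lemma 1.** *(a) The $r$ functions $y\mapsto b_k(y)c_k(x+y)$ are linearly independent on $J_x$ for all $x$ in a dense open set.*

*(b) Let $K_1,\dots,K_r,L_1,\dots,L_m$ be separable, and let $E_x:=\operatorname{span}\{L_j^x\}$. If $\sum_ka_k(x)K_k^x\in E_x$ for all $x$, then $K_1^x,\dots,K_r^x\in E_x$ for all $x$ in a dense open set.*

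*(c) Let $M_1,\dots,M_r$ be separable on $\mathcal X\times I_2$. If $\sum_kM_k(x,y)c_k(x+y)$ depends only on $x+y$ on $\mathcal D_{\mathcal X}$, then so does each $M_k$.*

*(d) Let $N$ be continuous on $\mathcal X$, and let $\beta$ be positive and continuous on $I_2$. If $N(x)\beta(y)$ depends only on $x+y$ on $\mathcal D_{\mathcal X}$, then either $N\equiv0$, or $N(x)=ne^{\kappa x}$ and $\beta(y)=\beta_0e^{\kappa y}$ for constants $n,\beta_0,\kappa$.*

*Proof.* Consider any continuous $L_1,\dots,L_m$. If $\dim E_{x_0}=\rho$, then after reordering there are $y_1,\dots,y_\rho\in J_{x_0}$ with
$$\det[L_j(y_i,x_0+y_i)]_{i,j\le\rho}\ne0.\tag{6}$$
This inequality persists near $x_0$. So $\dim E_x$ is lower semicontinuous, bounded and integer-valued, and is therefore locally constant on a dense open set. Near a point $x_0$ of that set, $L_1^x,\dots,L_\rho^x$ form a basis of $E_x$. If $K$ is continuous and $K^x\in E_x$ near $x_0$, its coordinates in this basis are continuous in $x$, by Cramer's rule.

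(a) Apply this with $L_k(y,\zeta)=b_k(y)c_k(\zeta)$. If $\rho<r$, there is a local relation $\sum_k\alpha_k(x)b_k(y)c_k(x+y)=0$ with continuous $\alpha_k$, one of which equals $1$. This contradicts the strong independence of $(c_k)$.

(b) Take $x_0$ in the same dense open set, and any $y_0\in J_{x_0}$. For small $u,s$, let $v_k(u,s)$ be the determinant of the matrix with rows
$$(K_k,L_1,\dots,L_\rho)(y_i-s,\ x_0+y_i+u),\qquad i=0,\dots,\rho.$$
Each entry is separable in $(u,s)$, so $v_k$ is separable. Each evaluation point has the form $(y,x+y)$ with the same $x=x_0+u+s$. The hypothesis and linearity in the first column give
$$\sum_kv_k(u,s)\,a_k(x_0+u+s)=0.$$
Strong independence of $(a_k)$ yields $v_k(0,0)=0$. Expand this determinant along row $0$ and use (6). This expresses $K_k^{x_0}(y_0)$ as a linear combination of the $L_j^{x_0}(y_0)$, with coefficients that do not depend on $y_0$.

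(c) Let $(x_0,y_0)$ and $(x_0+h,y_0-h)$ lie in $\mathcal D_{\mathcal X}$. Near $(x_0,y_0)$, the functions $v_k(x,y):=M_k(x,y)-M_k(x+h,y-h)$ are separable and satisfy $\sum_kv_k(x,y)c_k(x+y)=0$. Hence they vanish.

(d) Take any $(x_0,y_0)\in\mathcal D$, and any $x_1\in\mathcal X$ close to $x_0$. For $x\in\mathcal X$ near $x_0$,
$$N(x)=N(x_1)\,\frac{\beta(x_0+y_0-x_1)}{\beta(x_0+y_0-x)}.$$
So $N$ extends continuously to $I_1$, and its zero set is both open and closed. The hypothesis extends to $\mathcal D$ by continuity.

If $N\not\equiv0$, then locally $N(x+h)/N(x)=\beta(y+h)/\beta(y)$. The increments of $\log|N|$ and $\log\beta$ therefore agree and depend only on $h$. By Cauchy's functional equation, both functions are locally affine with a common slope. They are thus affine on their intervals. ∎

Say that a function of $(x,y,\zeta)\in I_1\times I_2\times I_3$ is *flat* if it vanishes on the plane $\zeta=x+y$ and has zero derivative there in some fixed direction transverse to the plane. Put $\Phi:=\sum_ka_k(x)b_k(y)c_k(\zeta)$.

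**Lemma 2 (uniqueness from a plane).** *(a) Let $\tilde\Phi:=\sum_{j\le m}\tilde a_j(x)\tilde b_j(y)\tilde c_j(\zeta)$, with $m\le r$ and positive continuous factors. If $\tilde\Phi-\Phi$ is flat, then $m=r$ and $\tilde\Phi=\Phi$ on $I_1\times I_2\times I_3$. If no two $b_k$ are proportional, the two sums have the same terms.*

*(b) Suppose that no two $b_k$ are proportional. Let $\dot a_k,\dot b_k,\dot c_k$ be continuous, and suppose that $\dot\Phi:=\sum_k(\dot a_kb_kc_k+a_k\dot b_kc_k+a_kb_k\dot c_k)$ is flat. Then, for each $k$, the ratios $\dot a_k/a_k$, $\dot b_k/b_k$, $\dot c_k/c_k$ are constants with sum zero.*

*Proof.* (a) Apply Lemma 1(a)–(b) with $K_k=b_kc_k$ and $L_j=\tilde b_j\tilde c_j$. On some $\mathcal X$, the $m$ functions $L_j^x$ span a space containing the $r$ independent functions $K_k^x$. So $m=r$, and there is a continuous invertible matrix $N(x)$ on $\mathcal X$ with
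$$\tilde c_j(x+y)=\sum_kN_{jk}(x)\frac{b_k(y)}{\tilde b_j(y)}\,c_k(x+y),\qquad a_k(x)=\sum_j\tilde a_j(x)N_{jk}(x).\tag{7}$$
The second identity follows by substituting the first into $\tilde\Phi=\Phi$ on the plane.

By Lemma 1(c)–(d), $N_{jk}(x)=n_{jk}e^{\kappa_{jk}x}$, and $b_k/\tilde b_j$ is proportional to $e^{\kappa_{jk}y}$ whenever $n_{jk}\ne0$. The identities (7) extend to all $x$ by continuity.

Let $\xi_k$ and $\tilde\xi_j$ be the slopes of the chords of $\log b_k$ and $\log\tilde b_j$ between two fixed points. Then $\kappa_{jk}=\xi_k-\tilde\xi_j$ when $n_{jk}\ne0$, and we adopt this as the definition otherwise. Since $N(x)$ is invertible, so is $(n_{jk})$.

For arbitrary $(x,y,\zeta)$, the coefficient of $c_k(\zeta)$ in the expression (7) for $\tilde c_j(\zeta)$ equals $N_{jk}(x)\{b_k(y)/\tilde b_j(y)\}e^{\kappa_{jk}(\zeta-x-y)}$. Consequently,
$$\tilde\Phi-\Phi=\sum_{j,k}\tilde a_j(x)N_{jk}(x)b_k(y)c_k(\zeta)\big\{e^{\kappa_{jk}(\zeta-x-y)}-1\big\}.\tag{8}$$
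Differentiate across the plane. The braces vanish on the plane, so only continuity of the other factors is needed. Flatness and Lemma 1(a) give
$$\sum_j\kappa_{jk}n_{jk}\,\tilde a_j(x)e^{-\tilde\xi_jx}=0\quad\text{for every }k.$$

By (7), $a_k(x)e^{-\xi_kx}=\sum_jn_{jk}\tilde a_j(x)e^{-\tilde\xi_jx}$. The left sides are linearly independent, by strong independence. So the $r$ functions $\tilde a_j(x)e^{-\tilde\xi_jx}$ are linearly independent too. Hence $\kappa_{jk}n_{jk}=0$ for all $j,k$, and (8) gives $\tilde\Phi=\Phi$.

Now $n_{jk}\ne0$ implies that $\tilde b_j$ is proportional to $b_k$. If no two $b_k$ are proportional, each row of the invertible matrix $(n_{jk})$ has exactly one nonzero entry. By (7), the terms then coincide up to order.

(b) Apply Lemma 1(a)–(b) with $K_k=\dot b_kc_k+b_k\dot c_k$ and $L_l=b_lc_l$. On some $\mathcal X$, we obtain continuous $N_{kl}$ with $K_k^x=\sum_lN_{kl}(x)L_l^x$ and $\dot a_l=-\sum_ka_kN_{kl}$. Thus
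$$\dot c_k(x+y)=\sum_lM_{kl}(x,y)c_l(x+y),\qquad M_{kl}(x,y):=N_{kl}(x)\frac{b_l(y)}{b_k(y)}-I(k=l)\frac{\dot b_k(y)}{b_k(y)}.$$
By Lemma 1(c), each $M_{kl}$ depends only on $x+y$.

For $k\ne l$, Lemma 1(d) gives $N_{kl}(x)=n_{kl}e^{\kappa_{kl}x}$. If $n_{kl}\ne0$, then $b_l/b_k$ is proportional to $e^{\kappa_{kl}y}$, so $\kappa_{kl}\ne0$. For $k=l$, apply Lemma 1(d) to $\exp(N_{kk})$ and $\exp(-\dot b_k/b_k)$. It shows that $N_{kk}$ and $-\dot b_k/b_k$ are affine with a common slope $s_k$.

Substituting for $\dot a_l$ and $\dot c_k$ gives, on $I_1\times I_2\times I_3$,
$$\dot\Phi=\sum_{k\ne l}a_kN_{kl}b_lc_l\big\{e^{\kappa_{kl}(\zeta-x-y)}-1\big\}+(\zeta-x-y)\sum_ls_la_lb_lc_l.$$
Differentiating across the plane as before,
$$s_la_l(x)+\sum_{k\ne l}\kappa_{kl}n_{kl}e^{\kappa_{kl}x}a_k(x)=0\quad\text{for every }l.$$
Strong independence yields $s_l=0$ and $\kappa_{kl}n_{kl}=0$, so $n_{kl}=0$ for $k\ne l$. Therefore $\dot a_k/a_k=-N_{kk}$ and $\dot b_k/b_k$ are constant, and $\dot c_k/c_k=N_{kk}-\dot b_k/b_k$. ∎

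### Proof of Theorem 1

Fix $a$, and fix $z$ outside a null set. The target and observable distributions of $Z$ have the same null sets, because the sampling probability is positive. By (1) and continuity, $\Phi_a'-\Phi_a$ and its $t$-derivative vanish at $(w,d,w+d)$ for all $(w,d)\in\Omega$.

Take $(x,y,\zeta)$ equal to $(w,d,t)$, $(d,w,t)$ or $(-w,t,d)$, according as the family left unrestricted by (B2) is that of dropout, entry or event times. In each case the plane is $\zeta=x+y$, and the $t$-direction is transverse to it. The inequalities on $\tau_0$ and $\tau_1$ give the required surjectivity.

If $r'\le r$, Lemma 2(a) gives $r'=r$ and $\Phi_a'=\Phi_a$. If $r'>r$ and $P_X'$ satisfies (B2), interchanging the two laws gives a contradiction.

By continuity in $d$ and $t$, the equality $\Phi'_a=\Phi_a$ extends to the endpoints of their intervals. It determines $\gamma=\sum_a\int\Phi_a(w,0,\tau_0)\,dw$, and hence the target distribution of $Z$. Moreover,
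$$P_{X,0}(A=a,\,W\in dw,\,D\ge d,\,T\ge t\mid Z=z)=\gamma^{-1}\Phi_a(w,d,t)\,dw.$$
This proves (i).

Distinct normalized densities or survival functions are not proportional. Under (B3), Lemma 2(a) therefore determines the products $e_{ak}Q_{ak}S_{ak}$ up to order. The normalizations $Q_{ak}(0)=S_{ak}(\tau_0)=1$ determine their factors.

Conversely, any measurable relabeling of $U$ within strata of $(A,Z)$ preserves $P_0$ and conditions (A1)–(A2) and (B1)–(B3). Formula (2) and the rearrangement inequality now give (ii).

Under (B4), the pairing of classes across groups is the unique minimizer of a criterion computed from identified quantities. So $\chi_z$ is identified, and (iii) follows from (2). ∎

### Proof of Theorem 2

(i) Suppress the index $a$. For any $\theta\in\mathcal H$, the at-risk function $\sum_ke_k(w)Q_k(d)S_k(w+d)$ equals the third part of $p_\theta$ plus the integral of its first two parts over $[d,\ell(w)]$. It is therefore a bounded linear image of $p_\theta$ in $L_2(\Omega)$.

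If $p_{\theta'}=p_\theta$ with $\theta'\in\Theta$, Lemma 2(a) shows that $\theta'$ is a relabeling of $\theta$ within each group. The pairing in $\theta'$ minimizes the criterion in (B4), whose minimizer is unique. Hence $\theta'=\theta^\sigma$ for some $\sigma$.

Next, consider three families of Gram matrices: those of $(Q_kS_k)_k$ on sections with $w$ fixed, of $(e_kQ_k)_k$ on sections with $w+d$ fixed, and of $(e_kS_k)_k$ on sections with $d$ fixed. They vary continuously with the section. By (B5) and compactness, they are uniformly positive definite.

For a direction $\dot\theta=(\dot e,\dot f,\dot q)$, put $\dot S_k(t):=-\int_{\tau_0}^t\dot f_k$ and $\dot Q_k(d):=-\int_0^d\dot q_k$. The following functions have $L_2(\Omega)$ norms at most a constant times $\|Dp_\theta\dot\theta\|$:
$$\begin{aligned}
R_1&:=\textstyle\sum_k(\dot e_kQ_kS_k+e_k\dot Q_kS_k+e_kQ_k\dot S_k),\\
R_2&:=\textstyle\sum_k(\dot e_kQ_kf_k+e_k\dot Q_kf_k+e_kQ_k\dot f_k),\\
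R_3&:=\textstyle\sum_k(\dot e_kq_kS_k+e_k\dot q_kS_k+e_kq_k\dot S_k).
\end{aligned}$$

Suppose that $Dp_\theta\dot\theta=0$. Multiply $R_1=0$ by $Q_lS_l$, integrate over $d$, and invert the first Gram matrix. This shows that $\dot e$ has a continuous version. The same argument with $R_2$ and the second Gram matrix shows that $\dot f$ has one. So $R_1=R_2=0$ everywhere on $\Omega$, which says that $\dot\Phi$ is flat. Lemma 2(b) and the boundary values $\dot S_k(\tau_0)=\dot Q_k(0)=0$ give $\dot\theta=0$. Thus $Dp_\theta$ is injective.

If it were not bounded below, there would be unit vectors $\dot\theta_n$ with $Dp_\theta\dot\theta_n\to0$. A subsequence converges weakly, and its limit is zero by injectivity. Integration is compact from $L_2$ to the continuous functions, so $\dot S_n$ and $\dot Q_n$ tend to zero uniformly.

Now $R_1\to0$ and the first Gram bound give $\dot e_n\to0$ in $L_2$. Then $R_2\to0$ and the second bound give $\dot f_n\to0$. Finally, $R_3\to0$ and the third bound give $\dot q_n\to0$. This contradicts $\|\dot\theta_n\|=1$.

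(ii) Let $\theta_*$ be stable. We claim that (4) holds, with one constant, when $\theta_*$ is replaced by any point in some neighborhood of it.

Otherwise there are $\theta_{*n}\to\theta_*$ and $\theta_n\in\Theta$, labeled so as to minimize the norm of $h_n:=\theta_n-\theta_{*n}\ne0$, such that
$$\|p_{\theta_n}-p_{\theta_{*n}}\|=o(\|h_n\|).$$
Every limit point of $\theta_n$ has density $p_{\theta_*}$, and so is a relabeling of $\theta_*$. By compactness and the choice of labels, $h_n\to0$. But then
$$p_{\theta_n}-p_{\theta_{*n}}=Dp_{\theta_*}h_n+o(\|h_n\|),$$
which contradicts the lower bound on $Dp_{\theta_*}$.

Being bounded below is an open property of operators, so the claim proves openness. A finite cover of $\mathcal K$ proves (4).

(iii) On the compact set $\Theta$, the $L_2$ and supremum topologies agree, and $p_\theta$ is uniformly bounded above and away from zero. Hence $\theta\mapsto\mathcal I_\theta$ is uniformly continuous in operator norm. There are thus $\lambda_0\in(0,1]$ and $\eta_0>0$ such that $\mathcal I_\theta\ge2\lambda_0$ on $\mathcal K$ and $\mathcal I_\theta\ge\lambda_0$ within distance $\eta_0$ of $\mathcal K$.

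The functionals $F$ are polynomials of degree at most two, with bounds uniform in $z$. In particular, $\|u_{\theta,F}\|=O(1/\lambda)$ uniformly on $\Theta$.

Label $\theta$ so as to minimize the norm of $h:=\theta_*-\theta$. If $\|h\|\le\eta_0$, the threshold in (3) is inactive, and
$$\int u_{\theta,F}\,(Dp_\theta\dot\theta)\,d\nu=\langle\nabla F(\theta),\dot\theta\rangle\quad\text{for all }\dot\theta\in\mathcal H.\tag{9}$$
Both $p_\theta$ and $F$ are linear in $e$. Taking $\dot\theta=(e,0,0)$ therefore gives $\int u_{\theta,F}\,p_\theta\,d\nu=F(\theta)$. The difference in (5) then equals
$$\int u_{\theta,F}\,(p_{\theta_*}-p_\theta-Dp_\theta h)\,d\nu-\{F(\theta_*)-F(\theta)-\langle\nabla F(\theta),h\rangle\},$$
which is $O(\|h\|^2/\lambda)$.

If $\|h\|>\eta_0$, the difference is $O(1/\lambda)$, which is again $O(\|h\|^2/\lambda)$. Inequality (4) completes the proof. ∎

### Proof of Theorem 3

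Fix a fold $j$ and condition on its training data. For either choice of $F$, write $\widehat u(O):=u_{\theta_{j,n}(Z),F}(O)$ and $u_0(O):=u_{\theta_0(Z),F}(O)$. Since $\theta_0(z)\in\Theta$,
$$\|p_{\theta_{j,n}(z)}-p_{\theta_0(z)}\|\le2\,\|p_{j,n}(\cdot\mid z)-p_{\theta_0(z)}\|.$$
By (5), $P_0u_0=E_0F(\theta_0(Z))$ and
$$|P_0(\widehat u-u_0)|\le4c_2\varepsilon_n^2/\lambda=o_P(n^{-1/2}).$$

Within distance $\eta_0$ of $\mathcal K$, the map $\theta\mapsto u_{\theta,F}\in L_2(\nu)$ has a modulus of continuity $\varpi$ that does not depend on $z$ or on $\lambda\le\lambda_0$. Inequality (4) and Markov's inequality give, for every $\eta\in(0,\eta_0]$ and some constant $c$,
$$P_0(\widehat u-u_0)^2\le c\,\{\varpi(\eta)^2+\lambda^{-2}\eta^{-2}\varepsilon_n^2\}.$$
So $P_0(\widehat u-u_0)^2=o_P(1)$. By the conditional Chebyshev inequality and the bias bound, the average of $\widehat u-u_0$ over $\mathcal V_j$ is $o_P(n^{-1/2})$.

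Summing over folds, the averages of $\widehat\chi_i$ and $\widehat\gamma_i$ equal the averages of the corresponding $u_0(O_i)$ up to $o_P(n^{-1/2})$. The expansion of $\psi_n$ follows from (2) and the delta method. The variance is finite because $\|u_{\theta_0(z),F}\|$ and $p_{\theta_0(z)}$ are uniformly bounded. By Markov's inequality, the empirical mean of $(\widehat u-u_0)^2$ is $o_P(1)$. This gives consistency of $\sigma_n^2$.

For efficiency, let $z\mapsto h(z)\in\mathcal H$ take finitely many values, each with continuous components. For small $\epsilon$, $\theta_\epsilon:=\theta_0+\epsilon h$ is admissible. Consider the law with density proportional to $p_{\theta_\epsilon(z)}$ with respect to $H_0\times\nu$.

By linearity in $e$, this law belongs to the model and has estimand $E_0\chi_Z(\theta_\epsilon(Z))/E_0\gamma(\theta_\epsilon(Z))$. Its score is $Dp_{\theta_0(Z)}h(Z)/p_{\theta_0(Z)}$ minus its mean. By (9), the derivative of the estimand is the covariance of this score with $\phi_0$.

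Finally, $\phi_0$ has the form of such a score, with
$$h(z)=\frac{\mathcal I_{\theta_0(z)}^{-1}\nabla(\chi_z-\upsilon_0\gamma)(\theta_0(z))}{E_0\gamma(\theta_0(Z))}.$$
This function is bounded and measurable, so it is a limit in $L_2(H_0;\mathcal H)$ of the simple functions above. Thus $\phi_0$ lies in the tangent space and is the efficient influence function. ∎

## Part B: strong independence

### Proof of Proposition 1

We first establish a criterion by counting on a large grid, in the spirit of Elekes and Szabó (2012). For an array $\mathbf k=(k_{ij})\in\{1,\dots,r\}^{M\times M}$, define
$$\Pi_{\mathbf k}(u,s):=\prod_{i,j=1}^Mh_{k_{ij}}(u_i+s_j).$$
We claim that $(h_k)$ is strongly independent if, for all $M$ and all permitted $B_1,B_2$, these $r^{M^2}$ functions are linearly independent on $B_1^M\times B_2^M$.

Suppose instead that $\sum_kv_k(u,s)h_k(u+s)=0$ with $v_r\not\equiv0$. Positivity forces $r\ge2$. Shrink the rectangle so that $v_r$ has no zeros. Write all the $v_k$ as bilinear forms in functions $\alpha_1(u),\dots,\alpha_m(u)$ and $\beta_1(s),\dots,\beta_m(s)$.

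Multiply $\Pi_{\mathbf k}$ by $\prod_{i,j}v_r(u_i,s_j)$, and replace each factor $v_rh_r$ by $-\sum_{k<r}v_kh_k$. The result is a linear combination of products $\Pi_{\mathbf k'}$, with entries of $\mathbf k'$ at most $r-1$, multiplied by monomials. Each monomial has degree $M$ in $\alpha(u_i)$ for every $i$, and degree $M$ in $\beta(s_j)$ for every $j$. There are at most $(M+1)^{2mM}$ such monomials. Linear independence would therefore require
$$r^{M^2}\le(r-1)^{M^2}(M+1)^{2mM},$$
which fails for large $M$. This proves the claim.

(a) A linear relation among the $\Pi_{\mathbf k}$ extends analytically to the convex cone on which all $u_i+s_j>0$. For $\mathbf k\ne\mathbf k'$, set
$$G_{\mathbf k\mathbf k'}(u,s):=\sum_{i,j}(P_{k_{ij}}-P_{k'_{ij}})(u_i+s_j).$$
Its mixed derivative in $u_i$ and $s_j$ is $(P_{k_{ij}}-P_{k'_{ij}})''(u_i+s_j)$. This is not identically zero when $k_{ij}\ne k'_{ij}$. We can thus choose a point $(u,s)$ at which all the $G_{\mathbf k\mathbf k'}$ are nonzero.

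Each function $x\mapsto G_{\mathbf k\mathbf k'}(xu,xs)$ is then a nonzero combination of positive powers and increasing exponentials. So its absolute value outgrows $\log x$. Along this ray, every ratio $\Pi_{\mathbf k}/\Pi_{\mathbf k'}$ tends to zero or infinity. Dividing a nontrivial linear relation by its dominant term gives a contradiction.

(b) It suffices to treat the countably many choices of $M$ and of intervals with rational endpoints. For each array $\mathbf k$, choose a point $(u^{\mathbf k},s^{\mathbf k})\in B_1^M\times B_2^M$, in such a way that all the sums $u_i^{\mathbf k}+s_j^{\mathbf k}$ are distinct.

The determinant of $[\Pi_{\mathbf k'}(u^{\mathbf k},s^{\mathbf k})]_{\mathbf k,\mathbf k'}$ is a polynomial in the values of the $h_l$ at these sums. It is not the zero polynomial, since it equals one when $h_l(u_i^{\mathbf k}+s_j^{\mathbf k})$ is assigned the value $I(l=k_{ij})$. It is therefore nonzero almost surely. ∎

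### Density of conditions (B2), (B3) and (B5)

Approximate $\log e_k$ uniformly by polynomials. Approximate $\log S_k$ and $\log Q_k$ in $C^1$ by polynomials vanishing at $\tau_0$ and $0$, respectively. Add small multiples of $w^{n_1}$, $(t-\tau_0)^{n_2}$ and $d^{n_3}$, with coefficients distinct across classes. Here $n_1>n_2>n_3\ge2$ exceed all the previous degrees.

Proposition 1(a) gives (B2)–(B3). On each section, the class contributions are exponentials of polynomials whose pairwise differences are nonconstant. Such functions are linearly independent, which gives (B5).

## Part C: counterexamples

### Proof of Proposition 2

Take $\tau_0=0$ and $\tau_1=\tau_W+\tau_D$, and cap $D$ at $\tau_D$. The two functions in (1) then determine $P_0$.

(b) For $k=1,2$, let
$$e_k(w)=c\,e^{kw^3},\qquad S_k(t)=e^{-kt^2},\qquad Q_k(d)=e^{-d-kd^3},$$
where $c$ is a normalizing constant. Put $\rho_k(w,d):=e_k(w)S_k(w+d)Q_k(d)$. For small $\epsilon>0$, define
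$$\tilde S_1(t):=e^{-(1-\epsilon)t^2},\qquad\tilde S_2:=S_2,\qquad\tilde\rho_1:=\frac{\rho_1}{1+\epsilon},\qquad\tilde\rho_2:=\rho_2+\frac{\epsilon\rho_1}{1+\epsilon},$$
$$\tilde e_k(w):=\frac{\tilde\rho_k(w,0)}{\tilde S_k(w)},\qquad\tilde Q_k(d\mid w):=\frac{\tilde\rho_k(w,d)}{\tilde e_k(w)\tilde S_k(w+d)}.$$
We have $\tilde Q_k(0\mid w)=1$. As $\epsilon\to0$, $\tilde Q_k$ tends in $C^1$ to $Q_k$, whose derivative is negative on $[0,\tau_D]$. So $\tilde Q_k$ is a valid survival function for small $\epsilon$.

The identities
$$\tilde\rho_1+\tilde\rho_2=\rho_1+\rho_2,\qquad(1-\epsilon)\tilde\rho_1+2\tilde\rho_2=\rho_1+2\rho_2$$
show that the at-risk functions and the event densities agree. The marginal survival functions differ, because only one of them contains $e^{-(1-\epsilon)t^2}$.

Finally, $\log\tilde e_1=w^3-\epsilon w^2+O(1)$ and $\log\tilde e_2=2w^3+O(1)$. Proposition 1(a) therefore applies to the entry and event families of both laws.

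(a) Use the same construction at $w=0$ only, with $e_1=e_2=1/2$ interpreted as class probabilities. Then $\log\tilde Q_1=-d-d^3-\epsilon d^2$ and $\log\tilde Q_2=-d-d^3+d^2+O(1)$. Proposition 1(a) applies to the event and dropout families of both laws.

(c) This example uses the linear-trend ambiguity of age–period–cohort models (Holford, 1983). For $\kappa\in(0,2)$, take two classes with
$$e_\pm(w)=c\,e^{\mp\kappa w},\qquad S_\pm(t)=e^{-(2\mp\kappa)t},\qquad Q_\pm(d)=e^{-(2\pm\kappa)d}.$$
Each family is linearly independent. The at-risk function is $2c\,e^{-2w-4d}$, and the event density is twice this function. Neither depends on $\kappa$, whereas the marginal survival function does. ∎
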